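# MONOTROPIC PROGRAMMING WITH ENTROPY: ELEMENTARY DESCENT AND GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\pi$ be a probability distribution with density proportional to $\exp(-\sum_j f_j(x_j))$ on a subspace of $R^n$ or a subgroup of $\mathbb Z^n$, where each $f_j$ is closed and convex. We show that guaranteed descent in elementary directions, known for the minimization of $\sum_j f_j$, holds also for relative entropy with respect to $\pi$. In the integer case the directions are those of the Graver basis. This is one instance of an entropy inequality for arbitrary linear maps, for which we find the best constant valid for all $f_j$. If there are $N$ directions, resampling along a random one multiplies relative entropy by at most $1-1/N$, without smoothness or strong convexity. The number $N$ can be exponential in $n$. The method also gives an isoperimetric inequality for the 0/1 solutions of any system of linear equations, and log-concavity along lattice lines for the number of integer solutions of a totally unimodular system.

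## 1. INTRODUCTION

A convex cost on a linear system poses two computational tasks. One is to find a state of least cost. The other is to draw a state at random, with probability decreasing exponentially in the cost. Both can be attempted by moving along one line at a time, and in both the success of the attempt ordinarily depends on how well the cost is conditioned.

For the first task, Rockafellar [17] identified a class in which conditioning plays no part. It consists of the *monotropic* problems

$$\text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{over } x\in C, \tag{P}$$

where each $f_j$ is a closed proper convex function on $R$ and $C$ is a subspace. The subspace has finitely many elementary directions. By [17, Theorem 6], a feasible point that is more than $n\varepsilon$ from optimal in value can be improved by more than $\varepsilon$ along one of them. Our purpose is to show that the same directions accomplish the second task.

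Two settings will be treated together. In the *real case*, $C\ne\{0\}$ is a subspace of $R^n$ and $\lambda$ is Lebesgue measure on $C$. In the *integer case*, $C\neq\{0\}$ is a subgroup of $\mathbb Z^n$ and $\lambda$ is counting measure. A solvable system $Ax=b$ is brought to this form by a translation, and bounds on the variables are expressed by infinite values of the $f_j$. We assume

$$0<Q=\int_C e^{-F}d\lambda<\infty,\qquad\text{and put}\quad d\pi=Q^{-1}e^{-F}d\lambda. \tag{1.1}$$

Among these distributions are independent log-concave variables conditioned on linear equations, random flows with convex costs, and the uniform distribution on contingency tables with given margins. With slack variables, they include the uniform distribution on any polytope.

Write $H(\mu)$ for the entropy of a distribution $\mu$ relative to $\lambda$. Then $\pi$ solves the problem

$$\text{minimize } \Phi(\mu)=\int F\,d\mu-H(\mu)\quad\text{over distributions }\mu\text{ on }C. \tag{S}$$

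The amount by which $\mu$ misses the optimal value $-\log Q$ is the relative entropy

$$D(\mu\|\pi)=\int\log(d\mu/d\pi)\,d\mu .$$

An exact line search in (S) in a direction $z$ redistributes the mass on each line parallel to $z$ in proportion to $e^{-F}$. This is a step of the Gibbs sampler, and we denote its result by $\mu P_z$. We shall prove that whenever $D(\mu\|\pi)$ is finite,

$$D(\mu\|\pi)\le\sum_z\big[D(\mu\|\pi)-D(\mu P_z\|\pi)\big]. \tag{1.2}$$

The sum runs over the elementary directions in the real case and the Graver directions in the integer case. No constant depending on the $f_j$, or on the numerical entries of a matrix defining $C$, appears.

When $C=R^n$, (1.2) is the classical tensorization of entropy, and our general theorem reduces, for coordinate projections, to Shearer's inequality. Sharp inequalities of this kind under constraints have been found for highly symmetric distributions, such as the uniform ones on spheres, simplices and slices of the cube [6], [2], [4]. Ascolani, Lavenant and Zanella [1] proved entropy contraction for the coordinate Gibbs sampler on strongly log-concave distributions, at a rate governed by a condition number. Random walks on the integer solutions of $Ax=b$ were developed by Diaconis and Sturmfels [8]. Stanley and Windisch [18] gave conditions under which their heat-bath versions have a spectral gap bounded below in fixed dimension. Inequality (1.2) needs neither symmetry nor a condition number, and it controls entropy with the constant 1 in every dimension.

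The general inequality is stated in §2 and dualized in §3. The proof is completed in §4. As in [1], we compare a Gibbs step with one part of a transport between $\mu$ and $\pi$. The new element is the transport itself: first minimize its total length, then maximize its entropy. The first choice controls the cost term in $\Phi$, and the second controls the entropy term. Consequences for sampling and counting are drawn in §5.

## 2. ELEMENTARY DIRECTIONS AND THE ENTROPY INEQUALITY

In the real case, a nonzero vector of $C$ is *elementary* if its support is minimal among such vectors. Let $\mathcal Z$ contain one elementary vector from each line that they span.

In the integer case, write $w\sqsubseteq z$ if each $w_j$ lies between $0$ and $z_j$. The $\sqsubseteq$-minimal nonzero elements of $C$ form its *Graver basis*. Let $\mathcal Z$ contain one from each pair $\pm z$.

In both cases $\mathcal Z$ is finite and no two of its members are parallel. Put $N=|\mathcal Z|$.

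Vectors $h_1,\dots,h_r$ are *conformal* if no two have opposite signs in any coordinate. Equivalently, the nonnegative quantity

$$\Delta(h)=\sum_i\|h_i\|_1-\Big\|\sum_i h_i\Big\|_1 \tag{2.1}$$

vanishes. We rely on the following known fact.

**Conformal Decomposition Theorem** [16], [10]: *Every $w\in C$ is a conformal sum $\sum_{z\in\mathcal Z}t_zz$, with real coefficients in the real case and integer coefficients in the integer case.*

A function $\psi$ on the subsets of $I=\{1,\dots,r\}$ is *supermodular* if $\psi(S\cup\{i\})-\psi(S)$ is nondecreasing in $S\subset I\setminus\{i\}$. It is *submodular* if $-\psi$ is supermodular. If $\psi$ is supermodular and the weights $\beta_S\ge0$ satisfy $\sum_{S\ni i}\beta_S=1$ for every $i$, then

$$\sum_S\beta_S[\psi(S)-\psi(\emptyset)]\le\psi(I)-\psi(\emptyset). \tag{2.2}$$

Indeed, put $m_i=\psi(\{1,\dots,i\})-\psi(\{1,\dots,i-1\})$. Adding the elements of $S$ in increasing order shows that $\psi(S)-\psi(\emptyset)\le\sum_{i\in S}m_i$, and (2.2) follows by summation.

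**Proposition 1:** *Let $\psi(S)=F(x+\sum_{i\in S}h_i)$.*

*(a) If the $h_i$ are conformal and $\psi(\emptyset)$, $\psi(I)$ are finite, then $\psi$ is finite and supermodular.*

*(b) If every $f_j$ is finite and $\kappa$-Lipschitz, then for arbitrary $h_i$ the function $\psi$ is uniformly within $\kappa\Delta(h)$ of a supermodular function.*

**Proof:** (a) In each coordinate all increments have the same sign. The intermediate points therefore lie between the two extreme ones. The assertion follows because the increments of a convex function over intervals of equal length are monotone.

(b) Fix a coordinate $j$. Let the positive entries $h_{ij}$ total $a$ and the negative ones total $-b$, with $a\ge b$, say. If $b>0$, set the negative entries to zero and multiply the positive ones by $(a-b)/a$. The total change is $2b$, which is the contribution of this coordinate to $\Delta(h)$. Do this for every $j$ and apply (a) to the modified vectors. ∎

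Part (a) is the familiar reason for descent in (P); for its integer form see [15]. Taking singletons in (2.2), we find that the improvements $F(x)-F(x+t_zz)$ along a conformal decomposition of $y-x$ total at least $F(x)-F(y)$.

One might try to treat (S) by applying this to random points $x$ and $y$. The difficulty is that a partial move can carry different points to the same place and so destroy entropy. It will be overcome in §4, with the following result. We write $p\mu$ for the image of $\mu$ under a map $p$.

**Theorem 1:** *Assume (1.1), in the real or the integer case. Let $p_1,\dots,p_m$ be linear maps on $R^n$, let $\alpha_i\ge0$, and put*

$$\rho=\max_{z\in\mathcal Z}\ \sum_{i:\,p_iz\ne0}\alpha_i. \tag{2.3}$$

*Then every distribution $\mu$ with $D(\mu\|\pi)<\infty$ satisfies*

$$\sum_i\alpha_iD(p_i\mu\,\|\,p_i\pi)\le\rho\,D(\mu\|\pi). \tag{2.4}$$

*For each choice of $C$, the $p_i$ and the $\alpha_i$, no smaller constant is valid for all $F$.*

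To relate this to line search, let $L$ be a subspace of $R^n$ and $p$ a linear map with kernel $L$. The Gibbs step $P_L$ redraws $x$ from $\pi$ conditioned on the value of $px$. If $\mu$ has density $g$ relative to $\pi$, then $\mu P_L$ has density $E_\pi[g\mid p]$, and hence

$$D(\mu P_L\|\pi)=D(p\mu\|p\pi). \tag{2.5}$$

Take one map with kernel $Rz$ for each $z\in\mathcal Z$, all with weight 1. Then $\rho=N-1$, and (2.4) becomes (1.2).

## 3. THE DUAL INEQUALITY

Relative entropy is a conjugate function:

$$D(\mu\|\pi)=\sup_u\Big\{\int u\,d\mu-\log\int e^u\,d\pi\Big\}. \tag{3.1}$$

The supremum may be taken over bounded Borel functions or over bounded continuous ones. It is attained at $u$ if $d\mu$ is proportional to $e^ud\pi$. Theorem 1 accordingly has a dual form.

**Theorem 2:** *In the setting of Theorem 1, suppose $\rho\le1$. Then all bounded Borel functions $u_i$ satisfy*

$$\log\int\exp\Big(\sum_i\alpha_iu_i(p_ix)\Big)d\pi\le\sum_i\alpha_i\log\int\exp u_i(p_ix)\,d\pi. \tag{3.2}$$

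One special case deserves mention. Suppose in the real case that $C$ is defined by $k$ linear equations. An elementary vector then has at most $k+1$ nonzero entries. Taking $p_jx=x_j$ and $\alpha_j=1/(k+1)$, and removing the bounds by truncation, we obtain

$$E_\pi\prod_{j=1}^n g_j(x_j)\le\prod_{j=1}^n\big(E_\pi\, g_j(x_j)^{k+1}\big)^{1/(k+1)}\qquad\text{for all Borel } g_j\ge0. \tag{3.3}$$

Thus, for independent log-concave variables conditioned on $k$ linear equations, Hölder's exponent $n$ can be replaced by $k+1$, whatever the coefficients of the equations may be.

The equivalence of the two theorems is an instance of a duality due to Carlen and Cordero-Erausquin [5]. We need it in the following form.

**Proposition 2:** *For any distribution $\pi$ on $R^n$, the following are equivalent:*

*(a) $\sum_i\alpha_iD(p_i\mu\|p_i\pi)\le D(\mu\|\pi)$ for all $\mu$;*

*(b) the same holds for all $\mu$ with $\log(d\mu/d\pi)$ bounded;*

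*(c) (3.2) holds for all bounded Borel $u_i$;*

*(d) (3.2) holds for all bounded continuous $u_i$.*

*In particular, these properties pass to weak limits of $\pi$.*

**Proof:** Put $U=\sum_i\alpha_iu_i\circ p_i$. Assume (b), and let $d\mu$ be proportional to $e^Ud\pi$. Then

$$\log\int e^Ud\pi=\int U\,d\mu-D(\mu\|\pi)\le\sum_i\alpha_i\Big[\int u_i\,d(p_i\mu)-D(p_i\mu\|p_i\pi)\Big],$$

and (3.1) gives (c).

Now assume (d). For any $\mu$ and any bounded continuous $u_i$,

$$\sum_i\alpha_i\Big[\int u_i\,d(p_i\mu)-\log\int e^{u_i}d(p_i\pi)\Big]\le\int U\,d\mu-\log\int e^Ud\pi\le D(\mu\|\pi).$$

Taking the supremum over each $u_i$ gives (a). The remaining implications are trivial, and (d) is preserved by weak convergence. ∎

**Proposition 3:** *In the integer case, $\pi$ is a weak limit of distributions of the form (1.1) with finite support. In the real case, it is a weak limit of distributions of the form (1.1) in which all the $f_j$ are finite and Lipschitz. The set $C$ is unchanged in both cases.*

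**Proof:** In the integer case, restrict each $f_j$ to $[-q,q]$ and let $q\to\infty$.

In the real case, put $f_j^q(s)=\inf_{s'}\{f_j(s')+q|s-s'|\}$. For large $q$ these functions are finite, convex and Lipschitz, and their sum $F^q$ increases to $F$.

By (1.1), the high level sets of $F$ in $C$ are convex sets of finite positive volume, so all level sets are bounded. Fix $x^0\in C$ with $F(x^0)$ finite, and a sphere in $C$ about $x^0$ on which $F>F(x^0)+1$. The open sets $\{F^q>F(x^0)+1\}$ increase and cover this sphere, so one of them contains it. The corresponding $F^q$ grows at least linearly on $C$, by convexity. Dominated convergence now gives $e^{-F^q}\to e^{-F}$ in $L^1(\lambda)$. ∎

The last assertion of Theorem 1 can be settled at once. Let $z$ attain the maximum in (2.3). Suppose $\pi$ is concentrated on the line $Rz$. Each $p_i$ is either injective or zero on that line, so (2.4) holds with equality.

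In the integer case such a $\pi$ is obtained by letting $f_j$ be $0$ between $0$ and $z_j$ and $+\infty$ elsewhere. It is uniform on $\{0,z\}$.

In the real case, take $f_j(s)=s^2$ on the support of $z$ and $f_j(s)=qs^2$ off it. Since $z$ is elementary, the resulting distributions converge as $q\to\infty$ to a nondegenerate Gaussian on $Rz$. By Proposition 2, with the weights rescaled, any positive constant valid for all $F$ is valid for this limit. It is therefore at least $\rho$.

## 4. CONFORMAL COUPLINGS OF MAXIMUM ENTROPY

Consider a random point $X$ and random increments $h=(h_i)_{i\in I}$. For $S\subset I$, with complement $S'$, put

$$M_S=X+\sum_{i\in S}h_i,\qquad Y=M_I,\qquad h_S=(h_i)_{i\in S}.$$

We apply $H$, $\Phi$ and $D$ to random variables through their distributions. Suppose for the moment that all the entropies below are finite. The mutual information of $h_S$ and $h_{S'}$ given $M_S$ is

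$$J_S=H(M_S,h_S)+H(M_S,h_{S'})-H(M_S)-H(M_S,h)\ \ge0.$$

The variables $(M_S,h_S)$, $(M_S,h_{S'})$ and $(M_S,h)$ are obtained from $(X,h_S)$, $(Y,h_{S'})$ and $(X,h)$ by shears, which preserve entropy. Therefore

$$H(M_S)=H(X,h_S)+H(Y,h_{S'})-H(X,h)-J_S. \tag{4.1}$$

Joint entropy is submodular, and submodularity is preserved by complementation. Hence

$$S\mapsto H(M_S)+J_S\quad\text{is submodular.} \tag{4.2}$$

We want to make the $J_S$ vanish while keeping the increments conformal. The tool is an operation that we call *regluing at $S$*. Draw $M_S$. Then draw $h_S$ and $h_{S'}$ independently from their conditional distributions given $M_S$, and recover $X$ and $Y$ from these.

The distributions of $(M_S,h_S)$ and $(M_S,h_{S'})$ are unchanged by this operation. So are those of $X$, of $Y$, and of each $h_i$. The entropy $H(X,h)$ increases by exactly $J_S$.

Conditionally independent copies are a standard device in information theory [19], and the Markov property of entropy-maximizing couplings is well known from the Schrödinger problem [14]. Regluing can destroy conformality in general. It cannot do so for a coupling of least total length, because it preserves that length.

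**Proposition 4:** *Let $\nu$ and $\mu$ be finitely supported distributions on $\mathbb Z^n$, with $F$ finite on their supports. Let $T_1,\dots,T_r$ be subsets of $\mathbb Z^n$. Suppose that for all $x\in\operatorname{supp}\nu$ and $y\in\operatorname{supp}\mu$, the difference $y-x$ is a conformal sum of vectors $h_i\in T_i$, one for each $i$. Then there are random $X$ and $h_i\in T_i$, with $X\sim\nu$ and $Y\sim\mu$, such that $S\mapsto\Phi(M_S)$ is finite and supermodular.*

**Proof:** Call a finitely supported distribution of $(X,h)$ a *plan* if $X\sim\nu$, $Y\sim\mu$ and $h_i\in T_i$. Its *length* is $E\sum_i\|h_i\|_1$.

An integer vector has only finitely many conformal decompositions into $r$ integer vectors. The plans with conformal increments therefore form a compact set, which is nonempty by hypothesis. Any other plan is strictly shortened by replacing $h$ with a conformal decomposition of $Y-X$. Thus the plans of least length form a nonempty compact set, and all of them are conformal.

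Among these, choose one that maximizes $H(X,h)$. Regluing it at $S$ produces a plan of the same length whose entropy is greater by $J_S$. Hence $J_S=0$ for every $S$, and $H(M_S)$ is submodular by (4.2). By Proposition 1(a), $EF(M_S)$ is finite and supermodular. Their difference $\Phi(M_S)$ is then supermodular. ∎

In the real case an approximate version suffices. We take $I=\mathcal Z$ and $h_z=t_zz$. Entropies involving $h_z$ are understood as differential entropies of the coefficient $t_z$.

Call a random vector *regular* if it has a density, a finite first moment and finite entropy. Surjective linear images of a regular vector are regular. Indeed, the moment bounds the entropy of each such image from above, and subadditivity, applied with a complementary image, bounds it from below. So (4.1) and (4.2) are valid whenever $(X,t)$ is regular in $C\times R^{\mathcal Z}$, and regluing preserves regularity.

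**Proposition 5:** *In the real case, let $\nu$ and $\mu$ be regular distributions on $C$, and let $\eta>0$. There is a regular $(X,t)$ with $X\sim\nu$ and $Y\sim\mu$ such that*

$$E\Delta(h)\le\eta,\qquad J_S\le\eta\quad\text{for all }S\subset\mathcal Z.$$

**Proof:** Put $Bt=\sum_zt_zz$ and $c(t)=\sum_z|t_z|\,\|z\|_1$. The map $B$ is onto $C$. If $d=\dim C$, its kernel has dimension $N-d$. Let $s$ be the orthogonal projection of $t$ on this kernel. Then $(X,t)\mapsto(X,Y,s)$ is a linear isomorphism.

By a plan we now mean a regular $(X,t)$ with $X\sim\nu$ and $Y\sim\mu$. One is obtained by taking $X,Y,s$ independent, with $s$ Gaussian.

Choose $\varepsilon>0$ such that $2\varepsilon(\eta+N\log2)\le\eta$, and consider the functional

$$\varepsilon^{-1}Ec(t)-H(X,t). \tag{4.3}$$

It is bounded below on plans, because

$$H(X,t)\le H(\nu)+H(t),\qquad H(t)\le\varepsilon^{-1}Ec(t)+\log\int e^{-c(t)/\varepsilon}dt.$$

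Take a plan within $\eta$ of the infimum. Regluing at $S$ lowers (4.3) by $J_S$, so $J_S\le\eta$.

For $w\in C$, consider the compact convex set $\{t: Bt=w,\ c(t)\le\|w\|_1\}$. It is nonempty by the Conformal Decomposition Theorem. Let $\tau(w)$ be its point of least Euclidean norm, which is a Borel function of $w$. Replace $t$ by

$$t'=\tfrac12\big(t+\tau(Bt)\big).$$

This leaves $X$ and $Y$ fixed and replaces $s$ by $s/2$ plus a function of $(X,Y)$. The result is a plan whose entropy is smaller by $(N-d)\log2$. By convexity, $c(t')\le c(t)-\Delta(h)/2$. Since (4.3) cannot fall by more than $\eta$,

$$\frac{E\Delta(h)}{2\varepsilon}-(N-d)\log2\le\eta .$$

The choice of $\varepsilon$ now gives $E\Delta(h)\le\eta$. ∎

**Completion of the proof of Theorems 1 and 2:** If $\rho=0$, every $p_i$ of positive weight vanishes on $C$, and (2.4) is trivial. Otherwise we may rescale the weights so that $\rho=1$.

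By Propositions 2 and 3, it is enough to prove (2.4) when $\log(d\mu/d\pi)$ is bounded and $\pi$ is of the special kind described in Proposition 3. In the real case $\pi$ then has exponential tails and $F$ is Lipschitz, so both $\pi$ and $\mu$ are regular.

Take $\nu=\pi$. Apply Proposition 4 with $T_z=\mathbb Zz$ in the integer case, and Proposition 5 in the real case. Put

$$\varphi(S)=D(M_S\|\pi)=EF(M_S)-H(M_S)+\log Q .$$

Then $\varphi\ge0$, $\varphi(\emptyset)=0$ and $\varphi(\mathcal Z)=D(\mu\|\pi)$. In the integer case $\varphi$ is supermodular. In the real case it is uniformly within $(\kappa+1)\eta$ of a supermodular function, by Proposition 1(b) and (4.2).

Let $S_i=\{z:p_iz\neq0\}$. The increments outside $S_i$ are annihilated by $p_i$, so $p_iM_{S_i}=p_iY$. Relative entropy does not increase under a map, and therefore

$$D(p_i\mu\|p_i\pi)\le\varphi(S_i).$$

Give $S_i$ the weight $\alpha_i$, and give each singleton $\{z\}$ the additional weight $\beta_z=1-\sum_{i:z\in S_i}\alpha_i\ge0$. Every $z$ is now covered with total weight 1, so (2.2) yields

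$$\sum_i\alpha_iD(p_i\mu\|p_i\pi)\le\sum_i\alpha_i\varphi(S_i)+\sum_z\beta_z\varphi(\{z\})\le D(\mu\|\pi)+e .$$

Here $e=0$ in the integer case, and $e=2(\kappa+1)(1+N+\sum_i\alpha_i)\eta$ in the real case. Letting $\eta\downarrow0$ proves (2.4). Theorem 2 follows by Proposition 2. ∎

## 5. SAMPLING WITH GUARANTEED DESCENT, AND COUNTING

Suppose that at each iteration we select one of the subspaces $L_1,\dots,L_m$, with probabilities $\alpha_i$, and perform the corresponding Gibbs step. Let $P=\sum_i\alpha_iP_{L_i}$ and

$$\gamma=\min_{z\in\mathcal Z}\ \sum_{i:\,z\in L_i}\alpha_i .$$

**Theorem 3:** *Assume (1.1) and $D(\mu\|\pi)<\infty$. After $s$ iterations,*

$$D(\mu P^s\|\pi)\le(1-\gamma)^sD(\mu\|\pi). \tag{5.1}$$

*(a) If a direction is selected uniformly from $\mathcal Z$, then $\gamma=1/N$.*

*(b) In the real case, suppose $C$ is defined by $k$ equations, and a uniformly random set of $\ell\ge k+1$ coordinates is redrawn given the others. Then $\gamma\ge\binom{\ell}{k+1}\big/\binom{n}{k+1}$.*

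**Proof:** Choose $p_i$ with kernel $L_i$, so that $\rho=1-\gamma$. Convexity of $D$, together with (2.5) and (2.4), gives (5.1) for $s=1$, and hence for all $s$. Part (a) is immediate. For (b), the stated ratio is the probability that the selected set contains $k+1$ given coordinates, and no elementary vector has a larger support. ∎

In the integer case one may start from any single point $x$ with $\pi(x)>0$. By Pinsker's inequality, the total variation distance from $\pi$ is at most $\delta$ in (a) as soon as

$$s\ge N\log\frac{\log(1/\pi(x))}{2\delta^2}. \tag{5.2}$$

Take, for instance, the uniform distribution on tables with two rows, $c$ columns, given margins and total $T$. Here $N=\binom c2$, and for fixed $\delta$ the bound is $O(c^2\log(c\log T))$. The bound of Dyer and Greenhill [9] for this chain is $O(c^2\log T)$. Ours is unaffected by bounds on the individual cells, and (5.2) allows any convex costs on them.

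For a second example, fix $a$ and $b$, and consider the nonnegative integer $a\times b\times m$ tables with all line sums prescribed. De Loera, Hemmecke, Onn and Weismantel [7] showed that their Graver basis can be listed in time polynomial in $m$, and that a table can be found in polynomial time if one exists. A Gibbs step is a uniform choice from an interval of integers. By (5.2), such tables can therefore be sampled almost uniformly in time polynomial in $m$, $\log(1/\delta)$ and the binary length of the line sums.

For general networks $N$ is exponential in $n$, and Theorem 3 does not supply a polynomial sampler. Inequality (1.2) retains combinatorial content even when $N$ is large, as the next result shows.

**Theorem 4:** *Let $V=\{x\in\{0,1\}^n:Ax=b\}$, where $A$ is any real matrix. For every nonempty $W\subset V$, the number of edges of the polytope $\operatorname{conv}V$ joining $W$ to $V\setminus W$ is at least*

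$$|W|\log_2\big(|V|/|W|\big).$$

**Proof:** We may assume $|V|\ge2$. After a translation, the uniform distribution $\pi$ on $V$ has the form (1.1), with $C=\mathbb Z^n\cap\ker A$. Let $\mu$ be uniform on $W$, so that $D(\mu\|\pi)=\log(|V|/|W|)$.

A line contains at most two points of $V$. The term for $z$ in (1.2) therefore equals $(\log2)/|W|$ times the number of pairs $x\in W$, $y\in V\setminus W$ with $y-x=\pm z$.

It remains to see that each such pair is an edge. If $w\in V$ lies in the smallest face of the cube containing $x$ and $y$, then $w-x\in C$ and $w-x\sqsubseteq y-x$. By minimality, $w=x$ or $w=y$. That face of the cube thus meets $\operatorname{conv}V$ exactly in the segment $[x,y]$. ∎

With no equations, this is the classical edge-isoperimetric inequality of the cube, which is exact for subcubes. In general it shows that these polytopes have edge expansion at least 1. That is the bound proposed by Mihail and Vazirani for 0/1 polytopes; see Kaibel [13] for earlier classes in which it holds. Theorem 4 covers set partitioning, equality knapsacks and 0/1 flows, among others. It makes no assertion about 0/1 polytopes that lack such a description.

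We close with a different choice of the sets $T_i$ in Proposition 4.

**Theorem 5:** *Let $A$ be totally unimodular, let $F$ be as in (P), and for integer $b$ put*

$$Q(b)=\sum_{x\in\mathbb Z^n,\ Ax=b}e^{-F(x)}.$$

*If these sums are finite, then for all integer vectors $b$ and $c$,*

$$Q(b)^2\ge Q(b-c)\,Q(b+c). \tag{5.3}$$

**Proof:** By monotone convergence we may assume that the $f_j$ have bounded domains. We may also assume $Q(b\pm c)>0$. Let $\nu$ and $\mu$ be proportional to $e^{-F}$ on the integer solutions for $b-c$ and $b+c$, respectively. Put $T_1=T_2=\{h\in\mathbb Z^n:Ah=c\}$.

If $w$ is an integer vector with $Aw=2c$, the polytope

$$\{h: Ah=c,\ \lfloor w/2\rfloor\le h\le\lceil w/2\rceil\}$$

contains $w/2$. By total unimodularity it contains an integer point $h$, and $h$ and $w-h$ are conformal. Proposition 4 therefore applies, and gives

$$\Phi(M_{\{1\}})+\Phi(M_{\{2\}})\le\Phi(\nu)+\Phi(\mu)=-\log Q(b-c)-\log Q(b+c).$$

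Both $M_{\{1\}}$ and $M_{\{2\}}$ are integer solutions of $Ax=b$, so each term on the left is at least $-\log Q(b)$. ∎

In particular, the number of contingency tables is log-concave along every lattice line of margins, with or without cell bounds. The same is true of the number of integer flows in a capacitated network as a function of the supplies.

Barvinok [3] proved an approximate inequality for general convex combinations of margins and raised the question of an exact one. Theorem 5 gives the exact inequality for combinations of two margins; we do not prove it for three or more. For the Kostant partition function, the directions $c=e_i-e_j$ were treated in [12] by means of Lorentzian polynomials. A transport proof of a related midpoint inequality on $\mathbb Z$ appears in [11].
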